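\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\title{The Ising Log Partition Function Does Not See Communities\\ Below the Kesten--Stigum Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\E{\mathbb{E}}
\def\la{\langle}
\def\ra{\rangle}
\def\cut{\operatorname{cut}}
\def\MC{\operatorname{MaxCut}}
\def\MB{\operatorname{MinBis}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\maketitle

\begin{abstract}
Consider a sparse stochastic block model in which every community has average degree $d$, and let $\rho$ be the largest modulus of a nontrivial eigenvalue of its transition matrix. Unbalanced or numerous communities can be detected far below the Kesten--Stigum threshold $d\rho^2=1$. We ask whether the Ising log partition function, which Liu (2017) used to estimate community sizes, detects them there. For large fixed $d$ it does not. If $d\rho^2\le1-\varepsilon$, $|\beta|\le B/\sqrt d$ and $d\ge d_0(B,\varepsilon)$, then it equals the log partition function of the Erd\H{o}s--R\'enyi graph up to $o(n)$, and an Ising sample is uncorrelated with the communities. Here $B$ is arbitrary, so the spin glass phase is included. The bound $d_0$ does not depend on the block model or on a uniform external field.

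As an application, the maximum cut and the minimum bisection of every such model agree with those of the Erd\H{o}s--R\'enyi graph up to $o_d(1)\sqrt d\,n$. We also show that the threshold is sharp, and that it is crossed once the Ising model is given an arbitrarily weak asymmetry in the form of a degree-dependent field.
\end{abstract}

\section{Introduction}

In the sparse stochastic block model (SBM), each node $i\in\{1,\dots,n\}$ receives an independent label $\tau_i\in\{1,\dots,q\}$ with law $\pi$. Given the labels, nodes $i$ and $j$ are joined independently with probability $dw_{\tau_i\tau_j}/n$, where $w$ is symmetric and nonnegative. We assume that $\pi_a>0$ and $\sum_c\pi_cw_{ac}=1$ for all $a$. The graph then looks locally like the Erd\H{o}s--R\'enyi graph $\mathcal G(n,d/n)$. The \emph{detection} problem is to tell the two graphs apart, and the \emph{clustering} problem is to find a partition correlated with the labels.

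Both problems depend on the transition matrix $P=(w_{ac}\pi_c)$. Let $\rho$ be its norm on functions of mean zero under $\pi$. \citet{decelle} predicted that efficient algorithms stop at the Kesten--Stigum (KS) threshold $d\rho^2=1$. A log partition function sums over all partitions of the nodes, so no computational reason prevents it from doing better. This paper asks whether the Ising log partition function does.

\subsection{Related work on block models and their Ising models}

For two equal communities the KS threshold is exact. Clustering is possible above it \citep{massoulie,mns18}, and below it the SBM is contiguous to $\mathcal G(n,d/n)$ \citep{mns15}. The positive half extends to general models \citep{blm,abbesandon}, but the negative half fails. A planted $q$-coloring is detectable once $d>(2+o(1))q\log q$, while its KS threshold is $d=(q-1)^2$ \citep{banks}. At large degree, two communities can be clustered below the threshold if the ratio of their sizes exceeds $2+\sqrt3$ \citep{lelargemiolane}.

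\citet{liu} studied the Ising antiferromagnet on the model $SBM(d,\lambda,r)$ with two communities of size ratio $r$ and second eigenvalue $\lambda$. For fixed $\lambda<0$, large $d$ and $\beta=1/\sqrt d$, Liu showed that the log partition function decreases in $r$, away from $r=1$. This gives an estimator of $r$, and sampling from the same Ising model gives a clustering algorithm. That paper also suggests that the Ising model may lead to the exact threshold for detection.

The Ising log partition functions of an SBM and of $\mathcal G(n,d/n)$ agree up to $o(n)$ when the two random graphs are contiguous. They also agree when the log partition function is a local quantity. Locality is known for ferromagnets \citep{dembomontanari}, and for graphs satisfying a spectral high temperature condition \citep{montanariren}. These arguments do not cover a detectable model in the spin glass phase. For the antiferromagnet in zero field, that phase begins at $d\tanh^2(\beta/2)=1$ \citep[see][]{ckpz}.

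At low temperature one can approximate by the Sherrington--Kirkpatrick (SK) model \citep{dms,sen}. The communities then appear as a Curie--Weiss term, as in the model of \citet{chen}. This approximation has an error of order $n$ at every fixed $d$, so it does not give an equality. For the SK model with a uniform ferromagnetic bias, see \citet{pei}. Section 1.3 of that paper explains how gauge symmetry bounds the response of the zero-field model to a uniform field.

\subsection{Motivation and technique}

The family $SBM(d,\lambda,r)$ contains models that are detectable below the KS threshold, and Liu's statistic responds to exactly the parameter $r$ that makes them so. It is therefore natural to ask whether the statistic follows these models below the threshold. We show that at large degree it does not, for any block model.

The proof has two parts. The first is an interpolation in the manner of \citet{franzleone} and \citet{bgt}. Its derivative involves the overlaps of any number of replicas, and for $\beta>0$, $\lambda<0$ every term has the wrong sign. By a cavity argument in the style of \citet{talagrand}, we bound all these terms by a multiple of the one-replica term. The SBM thus becomes $\mathcal G(n,d/n)$ with a Curie--Weiss term. The error lies in the coefficient of that term, and no additive error of order $n$ remains.

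The second part bounds the susceptibility of $\mathcal G(n,d/n)$ to arbitrary centered fields. Strong fields on a few nodes must be allowed, because that is how a small community becomes detectable. We combine the Ghirlanda--Guerra identities \citep{panchenko}, an inequality of GHS type for the Parisi equation, and the contiguity theorem for two \emph{equal} communities. Contiguity takes the place of the gauge argument mentioned above.

\subsection{Outline}

Section \ref{s:eval} contains the main theorem and its application to extremal cuts. Section \ref{s:cross} shows that the theorem is sharp and fails for asymmetric two-spin models. The lemmas are proved in section \ref{s:proofs}. Section \ref{s:end} lists what remains open.

\subsection{Notations}

Throughout, $G_n$ is the SBM and $G_n^0\sim\mathcal G(n,d/n)$ is independent of it. Let $\mathcal H$ be the space of functions of mean zero in $L^2(\pi)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The matrix $P$ is self-adjoint on $\mathcal H$. The model $SBM(d,\lambda,r)$ has labels $0,1$ and
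\[
\pi=\Big(\frac1{1+r},\frac r{1+r}\Big),\qquad w_{ac}=1+\lambda\psi_a\psi_c,\qquad \psi=\Big(\sqrt r,-\frac1{\sqrt r}\Big),\qquad\rho=|\lambda|.
\]

For $\sigma\in\{\pm1\}^n$, let $J(\sigma;G)$ count the edges whose ends have equal spins, and let $\cut(\sigma;G)$ count the other edges. Put
\[
M=\frac1n\sum_i\sigma_i,\qquad \delta(a)=\frac1{n\pi_a}\sum_{i:\tau_i=a}\sigma_i-M .
\]
Then $\delta=\delta_\sigma\in\mathcal H$, and $\|\delta\|$ measures the correlation of $\sigma$ with the labels. For a continuous $g:[-1,1]\to\mathbb R$ let
\[
Z_g(\beta,G)=\log\sum_\sigma e^{-\beta J(\sigma;G)+ng(M)} .
\]
The case $g=0$ is that of \citet{liu}, and a linear $g$ is a uniform external field. We use the parameters
\[
\theta=\tanh(\beta/2),\qquad b=|\theta|\sqrt d,\qquad \mu=\rho\sqrt d .
\]
The KS threshold is $\mu=1$.

Brackets $\la\cdot\ra$ denote the average over independent samples (replicas) $\sigma^1,\sigma^2,\dots$ from the Gibbs measure under discussion. Their overlaps are $R_{ll'}=\frac1n\sum_i\sigma^l_i\sigma^{l'}_i$. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with everything else fixed.

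\section{Main results}

\subsection{Evaluating the log partition function below the threshold}\label{s:eval}

Fix $B\ge1$ and $0<\varepsilon<1$.

\begin{condition}\label{cond}
$b\le B$, \ $\mu\le B$, \ and \ $\mu\min\{b,1\}\le1-\varepsilon$.
\end{condition}

\begin{remark}
If $\mu\le1-\varepsilon$, the condition holds for every $b\le B$ and both signs of $\beta$. At high temperature it also covers models above the KS threshold. Liu's choice $\beta=1/\sqrt d$ has $b<1/2$, so there we may take $d\lambda^2\le4(1-\varepsilon)^2$.
\end{remark}

\begin{theorem}\label{main}
There is $d_0=d_0(B,\varepsilon)$ such that the following holds for every $d\ge d_0$, every block model and $\beta\in\mathbb R$ satisfying condition \ref{cond}, and every continuous $g$.
\begin{enumerate}
\item $\frac1n\E\,\big|Z_g(\beta,G_n)-Z_g(\beta,G^0_n)\big|\to0$.
\item Let $\kappa=\frac\varepsilon2\max\{b,1\}$. The Gibbs measure on $G_n$ satisfies
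\[
\frac1n\E\log\big\la e^{\kappa n\|\delta\|^2/2}\big\ra\to0 .
\]
In particular $\E\la\|\delta\|^2\ra\to0$.
\end{enumerate}
\end{theorem}

Under condition \ref{cond}, the function of $r$ that Liu's estimator inverts is therefore asymptotically constant, and the sampling algorithm has vanishing correlation with the labels. Since $d_0$ does not depend on the block model, the theorem covers every admissible $r$. For large $q$ it also covers planted $q$-colorings in the whole range $3q\log q\le d\le(1-\varepsilon)^2(q-1)^2$, where they are detectable.

We first give an application to zero temperature. For bisections we take $n$ even.

\begin{corollary}\label{cuts}
For $\varepsilon,\iota\in(0,1)$ there is $d_0'$ such that, for every block model with $d\ge d_0'$ and $\mu\le1-\varepsilon$, the following holds with probability tending to one:
\[
|\MC(G_n)-\MC(G_n^0)|\le\iota\sqrt d\,n,\qquad|\MB(G_n)-\MB(G_n^0)|\le\iota\sqrt d\,n,
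\]
and
\begin{align*}
\cut(\sigma;G_n)&\le\MC(G_n^0)-\big(\tfrac\varepsilon{10}\|\delta_\sigma\|^2-\iota\big)\sqrt d\,n&&\text{for all }\sigma,\\
\cut(\sigma;G_n)&\ge\MB(G_n^0)+\big(\tfrac\varepsilon{10}\|\delta_\sigma\|^2-\iota\big)\sqrt d\,n&&\text{for all bisections }\sigma.
\end{align*}
\end{corollary}

\begin{proof}
Take $B=1/\iota$ and choose $\beta$ with $b=B$. For large $d$ we have $2B\le|\beta|\sqrt d\le5B/2$. Both graphs have $dn/2+o_p(n)$ edges.

Let $\beta>0$ and $g=0$. A log partition function lies within $n\log2$ of its largest exponent. So theorem \ref{main} gives, for all $\sigma$ simultaneously,
\[
\beta\cut(\sigma;G_n)+\tfrac{\varepsilon B}4n\|\delta_\sigma\|^2\le\beta\MC(G_n^0)+n\log2+o_p(n).
\]
It also gives $\beta\MC(G^0_n)\le\beta\MC(G_n)+n\log2+o_p(n)$. Dividing by $\beta$ proves the claims on the maximum cut.

For bisections, argue in the same way with $\beta<0$ and $g(M)=-2d|\beta||M|$. It suffices to check that the minimum of $\cut(\sigma;G)+2dn|M|$ is $\MB(G)$ when $G$ has at most $dn$ edges. Any $\sigma$ becomes a bisection when we flip the $n|M|/2$ nodes of least degree on its larger side. These nodes have average degree at most $4d$, so the cut grows by at most $2dn|M|$.
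\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
Since $d_0$ will not depend on $g$, uniform approximation lets us assume $g\in C^2$. The weight of an edge $uv$ is $\frac{1+e^{-\beta}}2(1-\theta\sigma_u\sigma_v)$. We drop the constant factor, as both graphs have the same expected number of edges. We also replace the Bernoulli edges by Poisson numbers of edges with the same means, which changes $O(1)$ edges in expectation. The two graphs are then the ends of the following family.

\begin{definition}
For $t\in[0,1]$ let $w^t=1+t(w-1)$, and join $i$ and $j$ by a Poisson number of edges with mean $dw^t_{\tau_i\tau_j}/n$. Let $K$ be a self-adjoint operator on $\mathcal H$. Let $h_1,\dots,h_n$ be independent copies of a square integrable variable $h$, independent of the graph and the labels. Put
\[
F_n(t,K;h)=\frac1n\E\log\sum_\sigma\exp\Big\{ng(M)+\frac n2(\delta,K\delta)+\sum_ih_i\sigma_i\Big\}\prod_{uv\in E}(1-\theta\sigma_u\sigma_v).
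\]
We write $F_n(t,K)=F_n(t,K;0)$ and $\phi_n(h)=F_n(0,0;h)$, and identify a scalar with that multiple of the identity.
\end{definition}

All these log partition functions have variance $O(n)$, by the Efron--Stein inequality. We need two lemmas, valid for every $g\in C^2$. Their proofs are in section \ref{s:proofs}.

\begin{lemma}\label{compare}
For $L\ge1$ and $0<\gamma\le1$ there is $d_1(L,\gamma)$ such that, if $d\ge d_1$ and $b,\mu,\|K\|\le L$, then
\[
F_n(0,K-d\theta P-\gamma;h)-o(1)\le F_n(1,K;h)\le F_n(0,K-d\theta P+\gamma;h)+o(1).
\]
\end{lemma}

\begin{lemma}\label{suscept}
For $\gamma>0$ there is $d_2(B,\gamma)$ such that, if $d\ge d_2$ and $b\le B$, then every bounded random variable $\eta$ of mean zero satisfies
\[
\phi_n(\eta)\le\phi_n(0)+\frac{1+\gamma}{2\max\{b,1\}}\,\E\eta^2+o(1).
\]
\end{lemma}

Apply both lemmas with $L=B$ and $\gamma=\varepsilon/4$. Let $\kappa'=(1-\gamma)\max\{b,1\}$. Condition \ref{cond} gives
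\[
\|d\theta P\|=\mu b\le(1-\varepsilon)\max\{b,1\},
\]
so $\kappa+\mu b+\gamma\le\kappa'$. Since $F_n$ is monotone in $K$, lemma \ref{compare} yields
\begin{equation}\label{chain}
F_n(0,-\kappa')-o(1)\le F_n(1,0)\le F_n(1,\kappa)\le F_n(0,\kappa')+o(1).
\end{equation}
We show that both ends are $\phi_n(0)+o(1)$.

When $t=0$ and $K=0$ the labels are independent of the spins, so $\E\la\|\delta\|^2\ra=O(1/n)$. Jensen's inequality gives $F_n(0,-\kappa')\ge\phi_n(0)-o(1)$.

For the other end, note that $\delta$ ranges over a bounded subset of $\mathcal H$. So for each $\iota>0$ there is a finite set $\mathcal N\subset\mathcal H$, independent of $n$, with
\[
\frac{\kappa'}2\|\delta\|^2\le\max_{\eta\in\mathcal N}\Big\{(\eta,\delta)-\frac{\|\eta\|^2}{2\kappa'}\Big\}+\iota .
\]
Moreover $n(\eta,\delta)=\sum_i\eta(\tau_i)\sigma_i$. At $t=0$ the $\eta(\tau_i)$ are i.i.d.\ centered fields, independent of the graph. The variance bound lets us exchange the finite maximum with the expectation. Hence
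\[
F_n(0,\kappa')\le\max_{\eta\in\mathcal N}\Big\{\phi_n(\eta(\tau_1))-\frac{\|\eta\|^2}{2\kappa'}\Big\}+\iota+o(1)\le\phi_n(0)+\iota+o(1),
\]
by lemma \ref{suscept} and $(1+\gamma)(1-\gamma)\le1$.

Thus every term of \eqref{chain} is $\phi_n(0)+o(1)$. Conclusion 1 follows from this and the variance bound. The quantity in conclusion 2 is $F_n(1,\kappa)-F_n(1,0)+o(1)$, and the last assertion follows by Jensen's inequality.
\end{proof}

\subsection{Crossing the threshold with a degree-dependent field}\label{s:cross}

For $\ell\ge0$, let $\nu$ be the law of mean zero on the two points $e^\ell$ and $-e^{-\ell}$. Its variance is one. For $0<\theta<e^{-2\ell}$ put
\[
Z^\ell(\theta,G)=\log\int\prod_{uv\in E(G)}(1-\theta s_us_v)\,\nu^{\otimes n}(ds).
\]
For $\ell=0$ this is $Z_0(\beta,G)$, up to a constant and a multiple of the number of edges. In general, with $\sigma_u=\operatorname{sign}s_u$,
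\[
\log(1-\theta s_us_v)=c_0+c_1(\sigma_u+\sigma_v)+c_2\sigma_u\sigma_v,
\]
where $c_1/c_2\to\tanh\ell$ as $\theta\to0$. So $Z^\ell$ belongs to an Ising antiferromagnet with the field $c_1\deg(u)-\ell$ at node $u$. We read $\ell/\sinh\ell$ as $1$ when $\ell=0$.

\begin{theorem}\label{cross}
Let $\ell\ge0$ and $\mu,b>0$ satisfy
\[
\frac{\ell}{\mu\sinh\ell}<b\cosh\ell<1 .
\]
There is $r_0$, equal to $1$ if $\ell=0$, with the following property. Let $r\ge r_0$, let $d$ be large enough, and let $G_n\sim SBM(d,-\mu/\sqrt d,r)$ and $\theta=b/\sqrt d$. Then
\[
\liminf_{n\to\infty}\frac1n\E\big[Z^\ell(\theta,G_n)-Z^\ell(\theta,G_n^0)\big]>0 .
\]
\end{theorem}

For $\ell=0$ the hypothesis is $1/\mu<b<1$, so $1-\varepsilon$ cannot be replaced by $1+\varepsilon$ in condition \ref{cond}. For every $\ell>0$ we have $\ell/\sinh\ell<1$. Hence $Z^\ell$ detects some block models below the KS threshold, although theorem \ref{main} applies to those same models.

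\begin{proof}
Let $I$ be the Cram\'er rate function of $\nu$. We use the following bound, proved in section \ref{s:lower}.

\begin{lemma}\label{lower}
Let $0<b<1/\cosh\ell$. There is $C=C(\ell,b)$ with the following property. Suppose $\theta=b/\sqrt d\le e^{-2\ell}/2$ and $G_n\sim SBM(d,-\mu/\sqrt d,r)$. If $m\psi_0$ and $m\psi_1$ lie in $(-e^{-\ell},e^\ell)$, then
\[
\liminf_{n\to\infty}\frac1n\E Z^\ell(\theta,G_n)\ge\frac{\mu b}2m^2-\sum_a\pi_aI(m\psi_a)-Cm^4 .
\]
\end{lemma}

On the Poisson version of $G^0_n$, the product over edges has mean
\[
\exp\Big(-\frac{d\theta}n\sum_{i<j}s_is_j\Big)\le e^{O(1)}.
\]
Hence $\E Z^\ell(\theta,G_n^0)\le O(1)$, and it remains to make the bound of the lemma positive.

If $\ell=0$, that bound is $\frac12(\mu b-1)m^2+O(m^4)$ as $m\to0$, which is positive for small $m\ne0$.

If $\ell>0$, take $m=2\sinh\ell/\sqrt r$. The two-point law with mean $2\sinh\ell$ is $\nu$ with its two masses exchanged; this is the extremal tilt in the inequality of \citet{kearnssaul}. Thus $I(2\sinh\ell)=2\ell\tanh\ell$. As $r\to\infty$ the bound equals
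\[
\frac2r\big(\mu b\sinh^2\ell-\ell\tanh\ell\big)+O(r^{-2}),
\]
and the bracket is positive by hypothesis.
\end{proof}

\section{Proof of lemmas}\label{s:proofs}

\subsection{Proof of lemma \ref{compare}}

Put $\Lambda=L+2L^2+1$. Since $|\theta|\le L/\sqrt d$ and $d\rho\theta^2\le L^3/\sqrt d$, we can choose $d_1$ so that
\begin{equation}\label{small}
6|\theta|\le1,\qquad 96\Lambda^2d\rho\theta^2\le\gamma .
\end{equation}

\paragraph{An auxiliary system.}
We first modify the system so that one extra node barely changes its law. Let $U_a,U_a'$, for $a\le q$, be independent and uniform on $\{1,\dots,\lfloor\sqrt n\rfloor\}$. Community $a$ is now a set $N_a$ of $\lfloor n\pi_a\rfloor-U_a$ \emph{ordinary} nodes. They interact as in $F_n(t,K;h)$. The quantities $M$ and $\delta$ are computed from the ordinary spins, with the denominators $n$ and $n\pi_a$ as before.

A \emph{probe} of type $(a,s)$, where $s\in[0,1]$, is an additional node with a spin $\xi$. It is joined to each $j\in N_c$ by a Poisson number of edges with mean $dw^{st}_{ac}/n$. It also carries the weight
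\[
\exp\big\{\xi\big(h'+g'(M)+s(K\delta)(a)\big)\big\},
\]
where $h'$ is a fresh copy of $h$. For each $a$ we add $U'_a$ probes of type $(a,s)$, each with an independent uniform $s$.

Let $\tilde F_n(t,K)$ be $1/n$ times the expected log partition function of this system. It differs from the original system in $O(\sqrt n)$ nodes on average. So $\tilde F_n(t,K)=F_n(t,K;h)+O(n^{-1/2})$.

Write $\la\cdot\ra$ for its Gibbs average, and $\la\cdot\ra_{a,s}$ for the average after one more probe of type $(a,s)$ is added. The laws of $U_a'$ and $U_a'+1$ are $O(n^{-1/2})$ apart in total variation. Hence, for any function $f$ of the ordinary spins of any number of replicas,
\begin{equation}\label{probe}
\int_0^1\E\la f\ra_{a,s}\,ds=\E\la f\ra+O(n^{-1/2})\|f\|_\infty .
\end{equation}

\paragraph{Bounding the multi-overlaps.}
For a set $S$ of $k\ge1$ replicas, let
\[
Q_S(a)=\frac1{n\pi_a}\sum_{i\in N_a}\prod_{l\in S}\sigma_i^l,\qquad\delta_S=Q_S-\sum_c\pi_cQ_S(c),\qquad D_k=\big(\E\la\|\delta_S\|^2\ra\big)^{1/2}.
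\]
Note that $D_k\le1$. We claim that if $\|K\|+\mu b\le\Lambda$, then for every $k$,
\begin{equation}\label{slave}
D_k\le2^{k+1}\Lambda D_1+o(1).
\end{equation}

Write $[k]=\{1,\dots,k\}$. Let $f_a=\xi^1\cdots\xi^k\,\delta_{[k]}(a)$, where $\xi$ is the spin of the extra probe, and put $\varphi_a(s)=\E\la f_a\ra_{a,s}$. A probe of type $(a,0)$ does not depend on $a$, and $\delta_{[k]}$ has mean zero. Therefore
\begin{equation}\label{end0}
\sum_a\pi_a\varphi_a(0)=0 .
\end{equation}

Next, an ordinary node of $N_a$ behaves like a probe of type $(a,1)$. Its edges to ordinary nodes have the right law, and with probability $1-o(1)$ it is adjacent to no probe. Removing it changes the law of the rest by $o(1)$ in total variation. By Taylor's formula, its spin $\xi$ contributes $\xi(g'(M)+(K\delta)(a))+O(1/n)$ to $ng(M)+\frac n2(\delta,K\delta)$. By symmetry within $N_a$ we get $\varphi_a(1)=\E\la Q_{[k]}(a)\delta_{[k]}(a)\ra+o(1)$, and so
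\begin{equation}\label{end1}
\sum_a\pi_a\varphi_a(1)=D_k^2+o(1).
\end{equation}

Differentiating the weight of the probe and its Poisson means gives
\begin{align*}
\varphi_a'(s)={}&\E\Big\la f_a\Big(\sum_{l\le k}\xi^l(K\delta_{\{l\}})(a)-k\,\xi^{k+1}(K\delta_{\{k+1\}})(a)\Big)\Big\ra_{a,s}\\
&+\frac{dt}n\,\E\sum_j(w_{a\tau_j}-1)\bigg[\frac{\la f_a\prod_{l\le k}(1-\theta\xi^l\sigma_j^l)\ra_{a,s}}{(1-\theta\la\xi\sigma_j\ra_{a,s})^k}-\la f_a\ra_{a,s}\bigg].
\end{align*}
Expand the square bracket in powers of $\theta$, using new replicas for the denominator. The result is a combination of the terms $\la f_a\prod_{l\in S}\xi^l\sigma_j^l\ra_{a,s}$ with $S\ne\emptyset$, and the coefficients do not depend on $j$. The absolute values of the coefficients with $|S|=p$ add up to $c_{k,p}|\theta|^p$, where
\[
\sum_{p\ge0}c_{k,p}z^p=\Big(\frac{1+z}{1-z}\Big)^k .
\]
The sum over $j$ is evaluated by
\[
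\frac1n\sum_j(w_{a\tau_j}-1)\prod_{l\in S}\sigma^l_j=(P\delta_S)(a).
\]

Now take absolute values inside the Gibbs averages, which removes the probe spins. Integrate in $s$ using \eqref{probe}, sum against $\pi_a$, and apply the Cauchy--Schwarz inequality. With \eqref{end0} and \eqref{end1} this gives
\[
D_k^2\le D_k\Big(2k\|K\|D_1+d\rho\sum_{p\ge1}c_{k,p}|\theta|^pD_p\Big)+o(1).
\]

Pass to any subsequence along which all $D_k$ converge, and use the same letters for the limits. Let $D^*=\sup_k2^{-k}D_k$, which is finite. We have $c_{k,1}=2k\le2^k$, and by \eqref{small},
\[
\sum_{p\ge2}c_{k,p}(2|\theta|)^p\le36\theta^2\sum_pc_{k,p}3^{-p}=36\theta^2\,2^k .
\]
Hence $D^*\le\Lambda D_1+36d\rho\theta^2D^*\le\Lambda D_1+D^*/2$. This proves \eqref{slave}.

\paragraph{Interpolation.}
Let $K_t=K+(1-t)(-d\theta P\pm\gamma)$, so that $\|K_t\|+\mu b\le\Lambda$. The probes contribute $O(n^{-1/2})$ to the derivatives of $\tilde F_n$. Therefore
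\begin{align*}
\partial_t\tilde F_n&=\frac d{2n^2}\E\sum_{i,j}(w_{\tau_i\tau_j}-1)\log(1-\theta\la\sigma_i\sigma_j\ra)+o(1)\\
&=-\frac d2\sum_{k\ge1}\frac{\theta^k}k\E\la(\delta_{[k]},P\delta_{[k]})\ra+o(1).
\end{align*}
The motion of $K_t$ cancels the term $k=1$, and leaves
\[
\frac{d}{dt}\tilde F_n(t,K_t)=\mp\frac\gamma2D_1^2-\frac d2\sum_{k\ge2}\frac{\theta^k}k\E\la(\delta_{[k]},P\delta_{[k]})\ra+o(1).
\]
By \eqref{slave} and \eqref{small}, the second term is at most
\[
d\rho\Lambda^2D_1^2\sum_{k\ge2}(4|\theta|)^k+o(1)\le48\Lambda^2d\rho\theta^2D_1^2+o(1)\le\frac\gamma2D_1^2+o(1)
\]
in absolute value. So the derivative is at most $o(1)$ for the upper sign, and at least $-o(1)$ for the lower sign. It is bounded uniformly in $n$ and $t$. Integrating over $t\in[0,1]$ proves the lemma. \qed

\subsection{Proof of lemma \ref{suscept}}

We need two auxiliary results. The first treats fields of constant size.

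\begin{lemma}\label{contig}
Let $0<\gamma<1/2$, $1\le b\le B$ and $d\ge d_1(B,\gamma)$. Let $y$ be a uniform sign independent of $h$. Then for every real $t$,
\[
\phi_n(h+ty)\le\phi_n(h)+\frac{t^2}{2b(1-2\gamma)}+o(1).
\]
\end{lemma}

\begin{proof}
Consider two equal communities with labels $y_i=\pm1$ and eigenvalue $\lambda=-\operatorname{sign}(\theta)(1-\gamma)/\sqrt d$. Since $d\lambda^2<1$, this SBM is contiguous to $\mathcal G(n,d/n)$ \citep{mns15}. The log partition function concentrates under both laws, so $F_n(1,0;h)=\phi_n(h)+o(1)$.

Let $\kappa_0=b(1-2\gamma)$. Then $\kappa_0\le-d\theta\lambda-\gamma$, and lemma \ref{compare} gives $F_n(0,\kappa_0;h)\le\phi_n(h)+o(1)$. In this model $\|\delta\|^2=Q^2$ with $Q=\frac1n\sum_iy_i\sigma_i$. The lemma follows from $tQ\le\kappa_0Q^2/2+t^2/(2\kappa_0)$.
\end{proof}

The second result describes one spin in a cavity field. Consider a random Gibbs measure with overlaps $R_{ll'}$, together with a random field $X$ on its configurations. Write $X^l$ for the value of the field at replica $l$. For $x\in\mathbb R$ and a continuous $U=U(\xi^1,\xi^2,R_{12})$, put
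\[
T(x;U)=\E\,\frac{\big\la\sum_{\xi^1,\xi^2=\pm1}U\,e^{\xi^1(x+X^1)+\xi^2(x+X^2)}\big\ra}{\la2\cosh(x+X)\ra^2}.
\]

We use the following facts from \citet[chapter 2]{panchenko}. An overlap array satisfies the Ghirlanda--Guerra identities if, for each $k\ge2$, the conditional law of $R_{1,k+1}$ given the overlaps of the first $k$ replicas is the equal mixture of $\zeta$ and the point masses at $R_{12},\dots,R_{1k}$. Here $\zeta$ is the law of $R_{12}$. In that case $\zeta$ is supported on $[0,1]$ and determines the law of the off-diagonal array. This law depends continuously on $\zeta$. For finitely supported $\zeta$ it is generated by a Ruelle probability cascade. We write $\zeta(t)=\zeta([0,t])$.

\begin{lemma}\label{cascade}
Take a sequence of Gibbs measures and fields with $\sup\E\la e^{p|X|}\ra<\infty$ for every $p$. Suppose that $(R_{ll'},X^l)$ converges in law. Suppose also that in the limit $R$ satisfies the Ghirlanda--Guerra identities, $R_{ll}=1$, and $X$ given $R$ is centered Gaussian with covariance $b^2R$.

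Then $T(x;U)$ converges uniformly in $x$. Denote the limit again by $T$, and put $m(x)=T(x;\xi^1)$ and $\chi(x)=1-T(x;\xi^1\xi^2)$. For every $x$ and every continuous $f=f(R_{12})\ge0$:
\begin{enumerate}
\item $T(x;f)=\int f\,d\zeta$;
\item $\chi(x)\le\chi(0)\le\chi(x)+2|m(x)|$;
\item $T(x;\xi^1\xi^2f)\ge m(x)^2\int f\,d\zeta$;
\item $T(x;\xi^1\xi^2f)\ge\int f(t)\,b^2t\,\big(\chi(0)-b^2\int_0^t\zeta(s)\,ds\big)_+^2\,\zeta(dt)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide the numerator and the denominator of $T$ by $4\cosh^2x$. The weights become $\frac12(1+\xi\tanh x)e^{\xi X}$, and their sum over $\xi$ lies between $e^{-|X|}$ and $e^{|X|}$. Replace the Gibbs averages by empirical averages over $N$ replicas. By the moment bounds, this changes $T$ by $O(N^{-1/2})$, uniformly in $x$ and along the sequence. The new ratio is a bounded continuous function of $\tanh x\in[-1,1]$ and of finitely many entries of $(R,X)$. This proves uniform convergence, to a limit that depends only on $(\zeta,b)$.

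The same argument applies to cascades whose overlap laws tend to $\zeta$. It is therefore enough to prove 1--4 for a cascade. There the field is the Gaussian field of the cascade plus a Gaussian variable, sampled afresh with each replica, that brings the variance up to $b^2$.

Let $\Phi$ solve the Parisi equation, and let $Y$ be the associated diffusion:
\begin{gather*}
\Phi_t+\tfrac{b^2}2\big(\Phi_{xx}+\zeta(t)\Phi_x^2\big)=0,\qquad\Phi(1,x)=\log2\cosh x,\\
dY_t=b^2\zeta(t)\Phi_x(t,Y_t)\,dt+b\,dW_t,\qquad Y_0=x .
\end{gather*}
The function $\Phi$ is even in $x$, its $x$-derivatives are bounded, and $0\le\Phi_{xx}\le1$ \citep{auffingerchen}. The invariance property of the cascades \citep{bs} gives conclusion 1 and the standard formulas
\[
m(x)=\Phi_x(0,x),\qquad T(x;\xi^1\xi^2f)=\int f(t)\,\Gamma(t,x)\,\zeta(dt),\qquad\Gamma(t,x)=\E\Phi_x(t,Y_t)^2;
\]
see \citet[chapters 2 and 4]{panchenko} or \citet{aj}. Differentiating the definition of $m$ shows $\chi=m'=\Phi_{xx}(0,\cdot)$.

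The function $V=\Phi_{xxx}$ vanishes at $x=0$, satisfies $V(1,x)\le0$ for $x\ge0$, and solves
\[
V_t+\tfrac{b^2}2V_{xx}+b^2\zeta\Phi_xV_x+3b^2\zeta\Phi_{xx}V=0 .
\]
The Feynman--Kac formula, stopped when $Y$ hits $0$, gives $V\le0$ for $x\ge0$. This inequality of GHS type is known; see \citet[proposition 3.1]{lopatto}. As $\chi$ is even, it gives $\chi(x)\le\chi(0)$.

Let $\bar\xi$ be the Gibbs mean of the spin $\xi$. Then $\chi=\E(1-\bar\xi^2)$ and $\chi'=-2\E\bar\xi(1-\bar\xi^2)$, so $|\chi'|\le2m'$. Since $m(0)=0$, conclusion 2 follows.

The process $\Phi_x(t,Y_t)$ is a martingale with differential $b\,\Phi_{xx}\,dW_t$. So $\Gamma(t,x)\ge m(x)^2$, which is conclusion 3.

For conclusion 4, run the diffusions from $x$ and from $0$ independently until their absolute values meet. The drift is odd, so the absolute values can be kept equal from then on. Since $\Phi_x^2$ increases with $|x|$, we get $\Gamma(t,x)\ge\Gamma(t,0)$. By It\^o's formula, $\Phi_{xx}(s,Y_s)$ has drift $-b^2\zeta(s)\Phi_{xx}^2\ge-b^2\zeta(s)$. Hence, starting from $Y_0=0$,
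\[
\Gamma(t,0)=b^2\int_0^t\E\Phi_{xx}(s,Y_s)^2\,ds\ge b^2t\Big(\chi(0)-b^2\int_0^t\zeta(s)\,ds\Big)_+^2 .\qedhere
\]
\end{proof}

We now prove lemma \ref{suscept}.

\paragraph{Reduction to one spin.}
Fix $v>0$. Let $\omega=(s,u,\alpha)$ range over $[0,1]\times[0,v]\times[1,2]^{\mathbb N}$, with the uniform product probability measure. Consider the system defining $\phi_n$ with the fields
\[
h_i=s\eta_i+u+vz_i,
\]
where the $z_i$ are independent standard Gaussians. Add to its exponent the perturbation $n^{3/8}\sum_{p\ge1}2^{-p}\alpha_pH_p(\sigma)$, where the $H_p$ are independent centered Gaussian processes with covariances $R_{12}^p$. Let $\tilde\phi_n(\omega)$ be the perturbed value of $\phi_n(h)$. The two differ by $O(n^{-1/4})$. Put
\[
m_n(x)=\E\big[\la\sigma_n\ra\mid h_n=x\big],\qquad\chi_n(\omega)=\sup_xm_n'(x)=\sup_x\E\big[1-\la\sigma_n\ra^2\mid h_n=x\big].
\]
By symmetry and $\E\eta=0$,
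\[
\partial_s\tilde\phi_n=\E\,\eta_n\big[m_n(s\eta_n+u+vz_n)-m_n(u+vz_n)\big]\le s\,\chi_n(\omega)\,\E\eta^2 .
\]
Integrating over $\omega$ gives
\[
\phi_n(\eta)-\phi_n(0)\le\E\eta^2\int s\,\chi_n(\omega)\,d\omega+4v+o(1).
\]
We have $\chi_n\le1$ and $v$ is arbitrary, so this settles the case $b\le1$. For $1\le b\le B$ it suffices to prove the following claim.

\medskip\noindent
\emph{If $d\ge d_2(B,\gamma)$, then for all $g,\eta,v$ the measure of $\{\omega:\chi_n(\omega)>(1+\gamma)/b\}$ tends to zero.}

\paragraph{The cavity system at fixed $d$.}
The cavity system has the spins $\sigma_1,\dots,\sigma_{n-1}$, with their edges and fields. It has the term $ng(M)$ with $M=\frac1n\sum_{i<n}\sigma_i$, and the perturbation for $n-1$ spins. Its log partition function has variance $O(n)$. Let $A_i$ be the number of edges between $i$ and $n$, and put
\[
X(\sigma)=-\frac\beta2\sum_{i<n}\Big(A_i-\frac dn\Big)\sigma_i .
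\]
Let $T_n$ be the functional $T$ for the cavity system and this field. The following four statements hold with errors that tend to zero in measure in $\omega$.

(a) \emph{The cavity system satisfies each Ghirlanda--Guerra identity, tested against a monomial in the overlaps.} This is \citet[theorem 3.2]{panchenko}. That theorem applies to any Hamiltonian, provided the squared strength of the perturbation, here of order $n^{3/4}$, diverges and dominates the fluctuations of the log partition function.

(b) \emph{In the cavity system $\E\la|M-\bar M|\ra=o(1)$, where $\bar M=\E\la M\ra$.} Indeed, $\la M\ra$ is the $u$-derivative of $1/n$ times the log partition function, which is convex in $u$. Differentiating again gives $\int\E\la(M-\la M\ra)^2\ra\,du\le2/n$. Convexity and the variance bound give
\[
\E|\la M\ra-\bar M(u)|\le\bar M(u+t)-\bar M(u-t)+O(n^{-1/2}/t).
\]
Integrate this over $u$ and take $t=n^{-1/4}$.

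(c) \emph{Let $c=g'(\bar M)-\beta d\bar M/2$. In the full system, for continuous $U$ and uniformly in $x$,}
\[
\E\big[\la U(\sigma_n^1,\sigma_n^2,R_{12})\ra\mid h_n=x\big]=T_n(x+c;U)+o(1).
\]
The covariances of the perturbations for $n$ and for $n-1$ spins differ by $O(n^{-1/4})$. By Gaussian interpolation, exchanging them changes the left side by $O(n^{-1/4})$. After the exchange, the part of the exponent that involves $\sigma_n$ is
\[
\sigma_n\big(x+g'(M)-\beta dM/2+X\big)+O(1/n)=\sigma_n(x+c+X)+O(|M-\bar M|+1/n).
\]
Reweighting the cavity measure by $\cosh(x+c+X)$ gives a density at most $e^{|X|}\la e^{|X|}\ra$, which is bounded in $L^2$. So by (b) the error term can be dropped.

(d) \emph{In the full system $\E(1-\la\sigma_n\ra^2)\le(1+\epsilon_d)/b+o(1)$, where $\epsilon_d$ depends only on $d,B$ and tends to zero as $d\to\infty$.} The function $\tilde\phi_n$ is convex in the coefficient of the $z_i$, and its derivative at $v$ is $v\,\E(1-\la\sigma_n\ra^2)$. Raising the coefficient to $\sqrt{v^2+t^2}$ adds independent Gaussian fields of variance $t^2$. Replace these by $ty_i$, one node at a time. The first two moments agree, so the cost is at most $Ct^3$ with $C$ absolute. Lemma \ref{contig} now gives, for $t>0$,
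\[
\big(\sqrt{v^2+t^2}-v\big)\,v\,\E(1-\la\sigma_n\ra^2)\le\frac{(1+\epsilon_d)t^2}{2b}+Ct^3+o(1).
\]
Let $n\to\infty$, divide by $t^2/2$, and let $t\to0$.

\paragraph{Letting $d$ grow.}
Suppose the claim fails along a sequence $d_j\to\infty$, with data $\beta_j,g_j,\eta_j,v_j$. We may assume $b_j\to b\in[1,B]$. For each $j$ the bad set of $\omega$ has measure bounded below for infinitely many $n$. So we can choose $n_j\ge j$ and $\omega_j$ such that
\begin{equation}\label{bad}
\chi_{n_j}(\omega_j)>(1+\gamma)/b_j,
\end{equation}
and such that the errors in (a), (c) and (d) tend to zero as $j\to\infty$. Here we use a diagonal choice over the countably many identities in (a) and a countable dense set of functions $U$ in (c).

Pass to a subsequence along which the overlap arrays of the cavity systems converge in law. By (a), the limit satisfies the Ghirlanda--Guerra identities, with some overlap law $\zeta$. Fix reals $a_1,\dots,a_N$ and put $e_i=-\frac\beta2\sum_la_l\sigma_i^l$. Given the replicas, and omitting the index $j$,
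\[
\log\E\,e^{\sum_la_lX^l}=\frac dn\sum_{i<n}\big(e^{e_i}-1-e_i\big)=\frac{b^2}2\sum_{l,l'}a_la_{l'}R_{ll'}+o_j(1),
\]
uniformly in the replicas, because $d\beta^2/4\to b^2$ and $d|\beta|^3\to0$. So lemma \ref{cascade} applies. By \eqref{bad}, (c) and conclusion 2,
\begin{equation}\label{contra}
\chi(0)\ge(1+\gamma)/b .
\end{equation}

Let $\nu_j$ be the law of $h_n+c$ at stage $j$. In the full system, symmetry between the nodes gives $\E\la R_{12}f(R_{12})\ra=\E\la\sigma_n^1\sigma_n^2f(R_{12})\ra$. By (c) and conclusion 1 this becomes
\[
\int tf(t)\,\zeta(dt)=\lim_j\int T(x;\xi^1\xi^2f)\,\nu_j(dx).
\]
Let $t_0$ be the smallest point of the support of $\zeta$. Insert conclusions 4 and 3, divide by $\int f\,d\zeta$, and let the support of $f$ shrink to $t_0$. We obtain
\[
t_0\ge b^2t_0\,\chi(0)^2\qquad\text{and}\qquad t_0\ge\limsup_j\int m^2\,d\nu_j .
\]

If $t_0>0$, the first inequality gives $\chi(0)\le1/b$. If $t_0=0$, the second gives $\int|m|\,d\nu_j\to0$. Conclusion 2, (c) and (d) then give
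\[
\chi(0)\le\liminf_j\int\chi\,d\nu_j\le1/b .
\]
Both cases contradict \eqref{contra}. This proves the claim, and with it the lemma. \qed

\subsection{Proof of lemma \ref{lower}}\label{s:lower}

At a cost of $o(n)$ we use Poisson edges and fix the community sizes at $n\pi_a+O(1)$. Write $\lambda=-\mu/\sqrt d$ and $\psi_i=\psi_{\tau_i}$.

Interpolate with the kernel $w^t$, adding $(1-t)\frac{\mu b}{2n}(\sum_i\psi_is_i)^2$ to the exponent. As in the proof of lemma \ref{compare}, the term $k=1$ cancels. The derivative of the normalized expected log partition function is
\[
\frac{d|\lambda|}2\sum_{k\ge2}\frac{\theta^k}k\,\E\Big\la\Big(\frac1n\sum_i\psi_is_i^1\cdots s_i^k\Big)^2\Big\ra+o(1)\ge-o(1).
\]
So it suffices to bound the value at $t=0$ from below.

Let $\mathcal S$ be the set of configurations whose spin sum in each community $a$ takes one fixed value $n\pi_am\psi_a+O(1)$. Then
\[
\nu^{\otimes n}(\mathcal S)=\exp\Big(-n\sum_a\pi_aI(m\psi_a)+o(n)\Big).
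\]
On $\mathcal S$ we have $\sum_is_i=O(1)$ and $\sum_i\psi_is_i=nm+O(1)$. We also have $\sum_is_i^2=n+O(1)$, because $s_i^2=1+2s_i\sinh\ell$.

Let $\nu_{\mathcal S}$ be uniform on $\mathcal S$. On the Poisson Erd\H{o}s--R\'enyi graph of average degree $td$, put
\[
f(t)=\frac1n\E\log\int\prod_{uv\in E}(1-\theta s_us_v)\,\nu_{\mathcal S}(ds).
\]
Restricting the partition function to $\mathcal S$, we see that it remains to prove $f(1)\ge-Cm^4-o(1)$.

We use the quadratic replica coupling of \citet{guerratoninelli}. Let $R=\frac1n\sum_is_i^1s_i^2$. Since $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$,
\begin{equation}\label{fprime}
f'(t)\ge-\tfrac{b^2}2\,\E\la R^2\ra-o(1).
\end{equation}
Fix $\alpha$ with $b^2<\alpha<1/\cosh^2\ell$. The product of the edge weights of two configurations has mean at most $e^{nb^2R^2/2+O(1)}$. Two applications of Jensen's inequality give
\begin{equation}\label{quad}
\frac{\alpha-b^2}2\,\E\la R^2\ra\le\frac1n\log\int e^{n\alpha R^2/2}\,d\nu_{\mathcal S}^{\otimes2}-2f(t)+o(1).
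\end{equation}

Fix $s^1\in\mathcal S$. The law $\nu_{\mathcal S}$ of $s^2$ is at most $e^{o(n)}$ times the product measure with means $m\psi_i$. Under that product measure $R$ has mean $m^2+o(1)$. By Hoeffding's lemma it is sub-Gaussian with variance parameter $(\cosh^2\ell+o(1))/n$. Writing $e^{n\alpha R^2/2}=\E_ze^{\sqrt{n\alpha}\,zR}$ with $z$ standard Gaussian, we obtain
\[
\frac1n\log\int e^{n\alpha R^2/2}\,d\nu_{\mathcal S}^{\otimes2}\le\frac{\alpha m^4}{2(1-\alpha\cosh^2\ell)}+o(1).
\]
With \eqref{fprime} and \eqref{quad} this gives $-f'\le C_1m^4-C_2f+o(1)$, where $C_1,C_2>0$ depend only on $\ell$ and $b$. Since $f(0)=0$, Gr\"onwall's inequality completes the proof. \qed

\section{Concluding remarks}\label{s:end}

At large degree, the best threshold that the Ising log partition function reaches on the scale $\beta\asymp1/\sqrt d$ is the KS threshold, even for block models that are detectable well below it. The likelihood of $SBM(d,\lambda,r)$ is essentially an Ising partition function with a degree-dependent field. Theorems \ref{main} and \ref{cross} show that this field is what allows a two-spin model to go further.

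Three questions remain open.
\begin{enumerate}
\item Theorem \ref{main} requires large $d$ and a margin $\varepsilon$. We do not know whether it holds for all $d$ and all $d\rho^2\le1$.
\item At zero temperature we obtain only the error $o_d(1)\sqrt d\,n$ of corollary \ref{cuts}, because \eqref{small} requires small $\theta$. Do the two maximum cuts agree up to $o(n)$ at fixed $d$?
\item Our results concern the leading order in $n$. We have not shown that the two log partition functions are indistinguishable on the scale of their fluctuations.
\end{enumerate}

\end{document}
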